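\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[algo2e,ruled,noend]{algorithm2e}
\usepackage{hyperref}

\newcommand{\M}{\bm M}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\Z}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Oh}{\mathcal O}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of Safety and Regret for Online Nonstochastic Control with Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the online control of a linear system with adversarial costs, adversarial disturbances, and convex constraints on the state and input. Jiang, Hutchinson and Alizadeh showed that their algorithm OGD-BZC never violates the constraints and has regret $\tilde{\Oh}(\sqrt T)$ against the best safe linear policy. We give a short, self-contained proof for the same algorithm under the same assumptions. It uses one gain bound for a stable system, one convex combination of trajectories, and the telescoping sum of online gradient descent. The resulting regret bound is at least as good as the original in every term, and it holds whenever the algorithm can be initialized.
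\end{abstract}

\section{Introduction}

In online nonstochastic control, an adversary chooses the disturbances and the convex costs, and the controller is judged by its regret against the best linear policy \cite{agarwal}. If the plant also has state and input limits, the controller must learn without ever exceeding them. Li, Das and Li \cite{li} achieved this for affine constraints by running online gradient descent (OGD) over a tightened set of policies. Jiang, Hutchinson and Alizadeh \cite{jiang} extended the method to closed convex constraints. Their algorithm, Online Gradient Descent with Buffer Zones for Convex Constraints (OGD-BZC), is safe and has regret $\tilde{\Oh}(\sqrt T)$.

The analysis in \cite{jiang} takes eleven lemmas, two propositions and an auxiliary corollary. It expands the state in disturbance-to-state matrices and bounds three approximation errors separately. It also develops a calculus for shrinking and expanding convex sets, and compares tightened and loosened policy sets with homothetic copies of the untightened one.

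We replace these steps with two observations. (i) The learner and the benchmark policies drive the same stable system, and differ only in the offset that they add to a stabilizing feedback. One gain bound for this system therefore controls the gradients, the effect of changing the policy, and the error in imitating a linear policy. (ii) The regret analysis needs only one point of the tightened policy set. Its membership can be checked on trajectories in one line, and the same line shows that the set is non-empty.

The regret theorem and its corollary \cite[Thm.~2, Cor.~1]{jiang} follow as printed. The safety theorem \cite[Thm.~1]{jiang} follows with the thresholds used in its original proof, and with smaller ones. Its printed statement drops a dimension factor that appears in that proof, and we show by example that some such factor is necessary.

\medskip
\noindent\textbf{Related Work:}
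We review the closest results and the origins of the ideas that we use.

\textit{Online Control with Constraints:}
The use of buffer zones and slowly varying policies to ensure safety is due to \cite{li}. Our comparator is a mixture of the benchmark with a strictly safe policy. Up to the value of the weight, it is the point that \cite[proof of Lemma~1]{jiang} reaches through its set inclusions. Mixing with an interior point to gain a margin is classical; see \cite{flaxman} for a use in online learning. What changes here is the verification that this point is feasible. Other work treats adversarial constraints \cite{liu}, dynamic regret \cite{zhou,nonhoff}, and storage systems \cite{asgari}. We know of no other proof of the guarantees in \cite{jiang}.

\textit{General Online Nonstochastic Control:}
Disturbance-action controllers, their surrogate costs, and their use in imitating linear policies come from \cite{agarwal}. Bounding errors through the summed impulse response of a stable system is standard, and is used in \cite{simchowitz}. Kumar, Dean and Kleinberg \cite{kumar} simplify the unconstrained analysis by using controllers of unbounded memory, which represent linear policies exactly. We use the same representation, but must keep the finite memory of OGD-BZC.

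\textit{Online Convex Optimization:}
The telescoping argument for OGD is due to Zinkevich \cite{zinkevich}. The use of slow iterates for losses with memory appears in \cite{anava}.

\medskip
\noindent\textbf{Paper Overview:}
Section~\ref{sec:problem} states the problem, Section~\ref{sec:prelim} proves the gain bound, and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:theory} states and proves the guarantees, and Section~\ref{sec:conclusion} concludes. The Appendix compares our constants with those of \cite{jiang}.

\subsection{Basic Notations}

For matrices, $\norm{\cdot}_2$ is the spectral norm and $\norm{\cdot}_F$ is the Frobenius norm. For a state-input pair $z=(x,u)$ we put $\norm{z}:=\max\{\norm{x}_2,\norm{u}_2\}$, so that $\norm{z}_\infty\le\norm{z}$. As in \cite[Thm.~2]{jiang}, $\Oh(\cdot)$ hides polynomials in the constants $\overline w,G,\kappa,\kappa_B,\gamma^{-1}$ introduced below. The symbol $\tilde{\Oh}(\cdot)$ also hides logarithms and treats all problem data except the dimensions and the horizon as constants.

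\section{Problem Formulation}\label{sec:problem}

The setting is that of \cite{jiang}. A known system
\begin{equation}\label{eq:dyn}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,
\end{equation}
has state $x_t\in\R^n$, input $u_t\in\R^m$, and disturbance $w_t\in\W:=\{w:\norm{w}_\infty\le\overline w\}$, where $\overline w>0$. All signals are zero at negative times. We write $z_t=(x_t,u_t)$ and $\kappa_B=\max\{\norm{B}_2,1\}$.

\textbf{Online Nonstochastic Control.}
For $t=0,\dots,T$, where $T\ge1$, the controller sees $x_t$ and picks $u_t$. It then learns the function $c_t$ and pays $c_t(z_t)$.

\textbf{Safety Constraints.}
Let $\X\subseteq\R^n$ and $\U\subseteq\R^m$ be closed convex sets containing the origin, and let $\Z=\X\times\U$. A controller is \emph{safe} if $z_t\in\Z$ for all $0\le t\le T$ and all disturbances. For $\epsilon\ge0$, the \emph{shrinkage} of $\Z$ is
$$
\Z_\epsilon:=\{z:\ z+y\in\Z\text{ whenever }\norm{y}_\infty\le\epsilon\}.
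$$
This is the set $\X_\epsilon\times\U_\epsilon$ of \cite{jiang}. It is an intersection of translates of $\Z$, so it is closed and convex.

\textbf{Performance Metric.}
Let $z_t^K$ be the trajectory of the linear policy $u_t=-Kx_t$, and let $A_K=A-BK$. Fix $\kappa>1$ and $\gamma\in(0,1]$, and put $\rho=1-\gamma$.

\begin{definition}[Strong Stability]
A gain $K$ is \emph{strongly stable} if $A_K=PJP^{-1}$ with $\norm{J}_2\le\rho$ and $\norm{K}_2,\norm{P}_2,\norm{P^{-1}}_2\le\kappa$. In particular, $\norm{A_K^j}_2\le\kappa^2\rho^j$ for all $j\ge0$.
\end{definition}

Let $\K$ be the set of safe, strongly stable gains. The regret is
$$
\Reg_T:=\sup_{\{w_t\in\W\}}\ \sup_{K'\in\K}\ \sum_{t=0}^T\big(c_t(z_t)-c_t(z_t^{K'})\big).
$$

\begin{assumption}[Costs]\label{as:cost}
Each $c_t$ is convex and differentiable. There is a constant $G$ such that $\norm{\nabla_xc_t(z)}_2$ and $\norm{\nabla_uc_t(z)}_2$ are at most $GD$ whenever $\norm{z}\le D$.\footnote{We use this for one radius only, $D=b$ in \eqref{eq:const}. The bound on $|c_t|$ assumed in \cite{jiang} is not needed.}
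\end{assumption}

\begin{assumption}[Strictly Safe Policy]\label{as:slater}
There are $K_{ss}\in\K$ and $\epsilon_*>0$ such that $z_t^{K_{ss}}\in\Z_{\epsilon_*}$ for all $t\ge0$ and all disturbances.
\end{assumption}

\section{Preliminaries}\label{sec:prelim}

Fix a strongly stable gain $K$ and an integer $H\ge1$. Let $a=2\kappa^3$, as in \cite{jiang}, and put
\begin{equation}\label{eq:const}
\begin{aligned}
W&=\sqrt n\,\overline w, & V&=aW/\gamma,\\
\Gamma&=1+\kappa^3\kappa_B/\gamma,\quad & b&=\kappa^5W/\gamma+\Gamma V.
\end{aligned}
\end{equation}
Note that $\norm{w_t}_2\le W$.

The \emph{offset} of any trajectory of \eqref{eq:dyn} is $v_t:=u_t+Kx_t$. It satisfies $x_{t+1}=A_Kx_t+w_t+Bv_t$. Writing $Ex:=(x,-Kx)$ and unrolling this recursion gives
\begin{equation}\label{eq:series}
z_t=(0,v_t)+\sum_{j\ge1}EA_K^{j-1}(w_{t-j}+Bv_{t-j}).
\end{equation}
For any sequence $v$, let $S_t(v)$ be the right side of \eqref{eq:series} with the sum restricted to $j\le H$. Along a trajectory, the omitted terms add up to
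\begin{equation}\label{eq:tail}
z_t-S_t(v)=EA_K^Hx_{t-H}.
\end{equation}

\begin{proposition}[Gain Bound]\label{prop:gain}
For any sequences $v,v'$,
\begin{equation}\label{eq:gain}
\norm{S_t(v)-S_t(v')}\le\Gamma\max_{t-H\le s\le t}\norm{v_s-v'_s}_2 .
\end{equation}
If a trajectory has $\norm{v_s}_2\le V$ for all $s\le t$, then
\begin{equation}\label{eq:size}
\norm{z_t}\le b,\quad \norm{S_t(v)}\le b,\quad \norm{z_t-S_t(v)}\le b\rho^H .
\end{equation}
\end{proposition}

\begin{proof}
We have $\norm{EA_K^{j-1}x}\le\kappa^3\rho^{j-1}\norm{x}_2$ and $\sum_{j\ge1}\rho^{j-1}=1/\gamma$. This gives \eqref{eq:gain}, since the disturbances cancel. If $\norm{v_s}_2\le V$, the norms of all terms in \eqref{eq:series} add up to at most $V+\kappa^3(W+\kappa_BV)/\gamma\le b$. For the terms with $j>H$, the geometric series has an extra factor $\rho^H$.
\end{proof}

\begin{definition}[Disturbance-Action Controller \cite{agarwal}]
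Let $\mathcal M$ be the set of block matrices $\M=[\M^{[1]}\ \cdots\ \M^{[H]}]$ with $\M^{[i]}\in\R^{m\times n}$ and $\norm{\M^{[i]}}_2\le a\rho^{i-1}$. The \emph{disturbance-action controller} with weights $\M$ uses the offset
$$
d_t(\M):=\sum_{i=1}^H\M^{[i]}w_{t-i}.
$$
\end{definition}

The map $d_t$ is linear, and it multiplies $\M$ by a stacked vector of norm at most $W\sqrt H$. Hence
\begin{equation}\label{eq:d}
\begin{aligned}
\norm{d_t(\M)}_2&\le W\sqrt H\,\norm{\M}_F &&\text{for all }\M,\\
\norm{d_t(\M)}_2&\le \textstyle\sum_{i\ge1}a\rho^{i-1}W=V &&\text{for }\M\in\mathcal M.
\end{aligned}
\end{equation}

\section{The OGD-BZC Algorithm}\label{sec:alg}

The algorithm of \cite{jiang} is built from the \emph{surrogate} pair
$$
\mathring z_t(\M):=S_t(d(\M)),
$$
which is affine in $\M$.\footnote{The coefficient of $w_{t-k}$ in the state part of $\mathring z_t(\M)$ is $A_K^{k-1}\mathbf 1_{k\le H}+\sum_{j=1}^HA_K^{j-1}B\M^{[k-j]}\mathbf 1_{1\le k-j\le H}$, the matrix $\mathring\Psi^x_k(\M)$ of \cite{jiang}. In the input part it is $\M^{[k]}\mathbf 1_{k\le H}-K\mathring\Psi^x_k(\M)=\mathring\Psi^u_k(\M)$. Thus $\Omega^\epsilon$ and $\mathring f_t$ below are exactly those of \cite{jiang}.}

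\textbf{The Safe Policy Set:}
For $\epsilon\ge0$, let
$$
\Omega^\epsilon:=\{\M\in\mathcal M:\ \mathring z_{2H}(\M)\in\Z_\epsilon\text{ for all disturbances}\}.
$$
This set is closed and convex. The surrogate is the same function of the last $2H$ disturbances at every time, and $0\in\W$. So $\M\in\Omega^\epsilon$ implies $\mathring z_t(\M)\in\Z_\epsilon$ for all $t\ge0$.

\textbf{The Approximate Cost Function:}
The algorithm descends on the convex function $\mathring f_t(\M):=c_t(\mathring z_t(\M))$. It uses the Frobenius projection $\Pi_{\Omega^\epsilon}$, which does not increase the distance to any point of $\Omega^\epsilon$.

\begin{algorithm2e}
\caption{OGD-BZC \cite{jiang}}
\DontPrintSemicolon
\KwIn{gain $K$, memory $H$, buffer $\epsilon\ge0$, step $\eta>0$.}
Pick any $\M_0\in\Omega^\epsilon$.\;
\For{$t=0,\dots,T$}{
Play $u_t=-Kx_t+d_t(\M_t)$.\;
Receive $c_t$ and $x_{t+1}$, and recover $w_t$ from \eqref{eq:dyn}.\;
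Set $\M_{t+1}=\Pi_{\Omega^\epsilon}[\M_t-\eta\nabla\mathring f_t(\M_t)]$.\;
}
\end{algorithm2e}

\section{Theoretical Result}\label{sec:theory}

Put $L=2Gb$ and $\Lambda=\Gamma W\sqrt H$. These will be Lipschitz constants of $c_t$ and $\mathring z_t$. The guarantees involve a truncation error, a drift error, and a mixing weight:
$$
\delta_1:=b\rho^H,\qquad
\delta_2:=\eta HL\Lambda^2,\qquad
\lambda:=\frac{\epsilon+\delta_1}{\epsilon_*}.
$$
Here $b,L=\Oh(\sqrt n)$ and $\delta_2=\Oh(n^{3/2}H^2\eta)$.

\subsection{Safety Result}

\begin{theorem}\label{thm:safety}
If $\delta_1+\delta_2\le\epsilon\le\epsilon_*-\delta_1$, then $\Omega^\epsilon$ is non-empty and OGD-BZC is safe.
\end{theorem}

Appendix~\ref{app:constants} checks that this range of $\epsilon$ contains the range for which safety is proved in \cite{jiang}.

\subsection{Regret Analysis}

\begin{theorem}[Regret Bound]\label{thm:regret}
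Whenever $\Omega^\epsilon$ is non-empty, OGD-BZC satisfies
\begin{equation}\label{eq:explicit}
\Reg_T\le\frac{2ma^2}{\gamma\eta}+2L(T+1)(\delta_1+\delta_2+b\lambda)+4LbH .
\end{equation}
In particular,
\begin{equation}\label{eq:order}
\begin{aligned}
\Reg_T\le\Oh\Big(&Tn\rho^H+Tn^2H^2\eta+\frac m\eta\\
&+\frac{Tn^{3/2}\rho^H}{\epsilon_*}+\frac{\epsilon Tn}{\epsilon_*}\Big).
\end{aligned}
\end{equation}
\end{theorem}

The five terms of \cite[Thm.~2]{jiang} are those of \eqref{eq:order} multiplied by $m\sqrt nH^2$, $mH$, $1$, $mH^{5/2}$ and $mH^{3/2}$, respectively. So Theorem~\ref{thm:regret} implies that result.

\begin{corollary}[Sublinear Regret]\label{cor:rate}
Let $H=\lceil\gamma^{-1}\log T\rceil$, $\eta=\sqrt m/(n^{5/4}H\sqrt T)$ and $\epsilon=\delta_1+\delta_2$. For all large $T$, OGD-BZC is safe and
$$
\Reg_T\le\Oh\big((1+\epsilon_*^{-1})\,m^{1/2}n^{5/4}\sqrt T\log T\big).
$$
\end{corollary}

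\begin{proof}
We have $\rho^H\le1/T$ and $\delta_2=\Oh(m^{1/2}n^{1/4}H/\sqrt T)$. So $\delta_1,\delta_2\to0$, and Theorem~\ref{thm:safety} applies for large $T$. Substitution in \eqref{eq:order} gives the bound.
\end{proof}

The parameters of \cite[Cor.~1]{jiang} are treated in Appendix~\ref{app:constants}.

\subsection{Proof of Theorem \ref{thm:safety}}

Two lemmas serve both theorems. The first says that the learner and the linear policies stay close to surrogates. For a strongly stable $K'$, put
$$
\M^{[i]}(K'):=(K-K')A_{K'}^{i-1},\qquad i\ge1,
$$
and let $\M(K')$ consist of the first $H$ of these blocks. Since $\norm{\M^{[i]}(K')}_2\le2\kappa^3\rho^{i-1}=a\rho^{i-1}$, we have $\M(K')\in\mathcal M$.

\begin{lemma}[Tracking]\label{lem:track}
The following hold for all disturbances.
\begin{enumerate}
\item[(a)] The cost $c_t$ is $L$-Lipschitz on the ball $\{\norm{z}\le b\}$. For $\M\in\mathcal M$, this ball contains $\mathring z_t(\M)$, and $\norm{\nabla\mathring f_t(\M)}_F\le L\Lambda$.
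\item[(b)] The trajectory of OGD-BZC satisfies $\norm{z_t}\le b$ and $\norm{z_t-\mathring z_t(\M_t)}\le\delta_1+\delta_2$ for $0\le t\le T$.
\item[(c)] Every strongly stable $K'$ satisfies $\norm{z_t^{K'}}\le b$ and $\norm{z_t^{K'}-\mathring z_t(\M(K'))}\le\delta_1$ for $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Assumption~\ref{as:cost} gives $|\langle\nabla c_t(z),y\rangle|\le L\norm{y}$ for $\norm{z}\le b$ and all $y$. By \eqref{eq:d} and Proposition~\ref{prop:gain}, the affine map $\mathring z_t$ is $\Lambda$-Lipschitz and sends $\mathcal M$ into the ball. The chain rule gives the gradient bound.

(b) The offsets $v_s=d_s(\M_s)$ have norm at most $V$. So \eqref{eq:size} gives $\norm{z_t}\le b$ and $\norm{z_t-S_t(v)}\le\delta_1$. By (a), each update moves the weights by at most $\eta L\Lambda$. Hence, for $t-H\le s\le t$,
$$
\norm{v_s-d_s(\M_t)}_2\le W\sqrt H\cdot H\eta L\Lambda ,
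$$
where the left side is zero if $s<0$. Now \eqref{eq:gain} gives $\norm{S_t(v)-\mathring z_t(\M_t)}\le\eta HL\Lambda^2=\delta_2$.

(c) The state $x_s^{K'}=\sum_{i\ge1}A_{K'}^{i-1}w_{s-i}$ has norm at most $\kappa^2W/\gamma$, and the offset is
$$
v_s=(K-K')x_s^{K'}=\sum_{i\ge1}\M^{[i]}(K')w_{s-i}.
$$
The $i$th term has norm at most $a\rho^{i-1}W$, and the first $H$ terms form $d_s(\M(K'))$. Thus $\norm{v_s}_2\le V$, which gives $\norm{z_t^{K'}}\le b$, and $\norm{v_s-d_s(\M(K'))}_2\le V\rho^H$. By \eqref{eq:tail} and \eqref{eq:gain},
\[
\norm{z_t^{K'}-\mathring z_t(\M(K'))}
\le\kappa^3\rho^H\frac{\kappa^2W}{\gamma}+\Gamma V\rho^H=\delta_1.\qedhere
\]
\end{proof}

The second lemma says that giving weight $\lambda$ to the strictly safe policy pays for both the buffer and the truncation error.

\begin{lemma}[Mixing]\label{lem:mix}
Suppose $\lambda\le1$. Let $K'$ be strongly stable with $z_{2H}^{K'}\in\Z$ for all disturbances. Then
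$$
\bar\M:=(1-\lambda)\M(K')+\lambda\M(K_{ss})
$$
lies in $\Omega^\epsilon$, and $\norm{\mathring z_t(\bar\M)-z_t^{K'}}\le\delta_1+2b\lambda$ for all $t\ge0$.
\end{lemma}

\begin{proof}
We have $\bar\M\in\mathcal M$ by convexity. Since $\mathring z_t$ is affine, Lemma~\ref{lem:track}(c) gives
$$
\mathring z_t(\bar\M)=(1-\lambda)z_t^{K'}+\lambda z_t^{K_{ss}}+\xi_t,\qquad\norm{\xi_t}\le\delta_1 .
$$
Both trajectories have norm at most $b$, so the distance bound follows. If $\norm{y}_\infty\le\epsilon$, then $\xi_{2H}+y=\lambda y'$ for some $y'$ with $\norm{y'}_\infty\le\epsilon_*$. By Assumption~\ref{as:slater} and the convexity of $\Z$,
$$
\mathring z_{2H}(\bar\M)+y=(1-\lambda)z_{2H}^{K'}+\lambda\big(z_{2H}^{K_{ss}}+y'\big)\in\Z .
$$
This holds for all such $y$ and all disturbances, so $\bar\M\in\Omega^\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:safety}]
The upper bound on $\epsilon$ means that $\lambda\le1$. So Lemma~\ref{lem:mix} with $K'=K_{ss}$ shows that $\Omega^\epsilon$ is non-empty. At every step $\mathring z_t(\M_t)\in\Z_\epsilon$, and $\norm{z_t-\mathring z_t(\M_t)}_\infty\le\epsilon$ by Lemma~\ref{lem:track}(b). Hence $z_t\in\Z$.
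\end{proof}

\subsection{Proof of Theorem \ref{thm:regret}}

Fix the disturbances and $K'\in\K$. By Lemma~\ref{lem:track}, each step contributes at most $2Lb$ to the regret. This proves \eqref{eq:explicit} if $\lambda>1$ or $T<2H$. Otherwise $K'$ is safe at time $2H$, and Lemma~\ref{lem:mix} supplies $\bar\M\in\Omega^\epsilon$. Since $c_t$ is $L$-Lipschitz on the ball, Lemmas~\ref{lem:track}(b) and~\ref{lem:mix} give
$$
\begin{aligned}
c_t(z_t)-c_t(z_t^{K'})
={}&\underbrace{c_t(z_t)-\mathring f_t(\M_t)}_{\le L(\delta_1+\delta_2)}
+\underbrace{\mathring f_t(\bar\M)-c_t(z_t^{K'})}_{\le L(\delta_1+2b\lambda)}\\
&+\mathring f_t(\M_t)-\mathring f_t(\bar\M).
\end{aligned}
$$

For the last difference, put $R_t=\norm{\M_t-\bar\M}_F^2$. The projection property, the convexity of $\mathring f_t$ and Lemma~\ref{lem:track}(a) give
$$
\begin{aligned}
R_{t+1}&\le\norm{\M_t-\eta\nabla\mathring f_t(\M_t)-\bar\M}_F^2\\
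&\le R_t-2\eta\big(\mathring f_t(\M_t)-\mathring f_t(\bar\M)\big)+\eta^2L^2\Lambda^2 .
\end{aligned}
$$
Every $\M\in\mathcal M$ has $\norm{\M}_F^2\le ma^2\sum_{i\ge0}\rho^{2i}\le ma^2/\gamma$, so $R_0\le4ma^2/\gamma$. Also $\eta L^2\Lambda^2\le L\delta_2$. Summing over $t$ yields
$$
\sum_{t=0}^T\big(\mathring f_t(\M_t)-\mathring f_t(\bar\M)\big)\le\frac{2ma^2}{\gamma\eta}+(T+1)L\delta_2 .
$$
Adding the three contributions proves \eqref{eq:explicit}.

To obtain \eqref{eq:order}, substitute the values of $b,L,\delta_1,\delta_2$ and $\lambda$. The term $4LbH=\Oh(nH)$ is absorbed because $2nH\le1/\eta+n^2H^2\eta$. \hfill$\square$

\section{Conclusion}\label{sec:conclusion}

The safety and regret of OGD-BZC follow from a gain bound on offsets and one mixture of trajectories. The argument needs no estimates on disturbance-to-state matrices, no loss with memory, no expanded constraint sets, and no comparison of policy sets. It also lowers the dimension factor in the regret from $m^{3/2}n^{3/2}$ to $m^{1/2}n^{5/4}$. We do not know whether this factor is optimal.

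\appendix

The proofs above do not use this appendix. It relates our thresholds to the particular constants in \cite{jiang}.

\subsection{Recovering the Original Statements}\label{app:constants}

Theorem~1 of \cite{jiang} asserts non-emptiness and safety when $\rho^H\le1/(2\kappa^2)$ and
\begin{equation}\label{eq:orig}
\epsilon_1+\epsilon_2\le\epsilon\le\epsilon_*-\epsilon_1-\epsilon_3 .
\end{equation}
The printed thresholds are $\epsilon_1=C_1H\rho^H$, $\epsilon_2=C_2\sqrt{mn^3}\,\eta H^2$ and $\epsilon_3=C_3\sqrt n\rho^H$. With $a=2\kappa^3$, their constants are
$$
\begin{aligned}
C_1&=4\overline w\kappa^6(1+\kappa^3\kappa_B)/\gamma,\qquad C_3=2\overline w\kappa^5,\\
C_2&=4G\overline w^3\kappa^8(1+\kappa)(1+4\kappa^3\kappa_B)\kappa_B^2/\gamma^4 .
\end{aligned}
$$
The proof of \cite[Lemma~5]{jiang} uses $\sqrt{mn}\,\epsilon_1$ in place of $\epsilon_1$.

\textbf{Safety.}
We claim that $\delta_1\le\sqrt n\,\epsilon_1$ and $\delta_2\le\epsilon_2$. By \eqref{eq:const},
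$$
b=\frac{W\kappa^3}{\gamma}\Big(\kappa^2+2+\frac{2\kappa^3\kappa_B}{\gamma}\Big).
$$
From $1-\gamma H\le\rho^H\le1/2$ we get $1/\gamma\le2H$. Therefore
$$
b\le W\kappa^6(3+4\kappa_BH)/\gamma\le\sqrt n\,C_1H,
$$
which is the first claim. For the second, use $\kappa^2+1\le2\kappa^3\kappa_B$ and $(1+\kappa^3)^2\le2\kappa^3\cdot\kappa^2(1+\kappa)$ to get
$$
b\le\frac{W\kappa^3(1+4\kappa^3\kappa_B)}{\gamma^2},\qquad
\Gamma^2\le\frac{2\kappa^5(1+\kappa)\kappa_B^2}{\gamma^2}.
$$
Then $\delta_2=2Gb\Gamma^2W^2\eta H^2\le C_2n^{3/2}\eta H^2\le\epsilon_2$.

So \eqref{eq:orig} implies the hypothesis of Theorem~\ref{thm:safety} once $\epsilon_1$ is multiplied by $\sqrt n$ or by any larger factor. The term $\epsilon_3$ is not needed. If $H\ge b/C_1$, then $\delta_1\le\epsilon_1$, and \eqref{eq:orig} suffices as printed.

\textbf{Sublinear Regret.}
Corollary~1 of \cite{jiang} presupposes $\gamma<1$. It takes $\eta=1/(n\sqrt{TH^3})$, $\epsilon=\epsilon_1+\epsilon_2$ and, after rounding,
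$$
H=\left\lceil\frac{\log\big((8C_1T+4C_3\sqrt n)/\epsilon_*\big)}{\log(1/\rho)}\right\rceil .
$$
Then $H$ grows like $\log T$, $T\rho^H\le\epsilon_*/(8C_1)$, and $\epsilon=\tilde{\Oh}(\sqrt{mn/T})$. For large $T$ we have $H\ge b/C_1$ and $\epsilon+\delta_1\le\epsilon_*$, so Theorem~\ref{thm:safety} gives safety with the printed constants. By \eqref{eq:order},
$$
\Reg_T\le\tilde{\Oh}\big((mn+m^{1/2}n^{3/2})\sqrt T\big).
$$
This implies the bound $\tilde{\Oh}(m^{3/2}n^{3/2}\sqrt T)$ stated there.

\subsection{The Missing Dimension Factor}\label{app:example}

With the printed $\epsilon_1$, condition \eqref{eq:orig} does not always imply safety. Let $m=n$ be a large power of two. Let $Q$ be the normalized Sylvester--Hadamard matrix, which is symmetric and orthogonal with entries $\pm n^{-1/2}$. Take
$$
A=Q/2,\qquad B=I,\qquad K=0,\qquad c_t\equiv0,
$$
with $\overline w=G=1$, $\kappa=2$, $\gamma=1/2$, $H=9$ and $T=10$. Then $\rho^H\le1/(2\kappa^2)$, $\epsilon_1=81$ and $\epsilon_3=\sqrt n/8$. Choose $\eta$ so that $\epsilon_2=1$, and set $\epsilon=82$. With $e_1$ the first coordinate vector, put
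$$
r=\sum_{j=0}^{8}\norm{A^je_1}_1\ge1+\sqrt n/2 ,
$$
and let $\X=\{x:e_1^\top x\le r+\epsilon\}$ and $\U=\R^n$.

The strongly stable gain $K_{ss}=A$ gives $x_t=w_{t-1}$. So Assumption~\ref{as:slater} holds with $\epsilon_*=\epsilon+\sqrt n/2$, and \eqref{eq:orig} holds for large $n$. For $\M=0$, the first coordinate of the surrogate state is at most $r$, so we may start from $\M_0=0\in\Omega^\epsilon$. The costs vanish, so the weights never move and $u_t=0$ throughout. The largest value of $e_1^\top x_{10}$ over all disturbances is then
$$
r+\norm{A^9e_1}_1=r+\sqrt n/512 ,
$$
which exceeds $r+\epsilon$ for large $n$.

\end{document}
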